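# Exact Stability Bounds of Graph Convolutional Neural Networks Under Graph Perturbations

Claude

*Autonomous unpublished manuscript*

***Abstract*—Graph convolutional neural networks (GCNNs) are often evaluated on a graph that differs from the nominal one. The MIMO stability bound of Zhang and Zhao controls the resulting output change, but it can overestimate that change by an arbitrarily large factor. In this paper, we determine the worst-case change itself. For arbitrary filters, depth, normalized activation and perturbation size, its square is the value of a convex program whose dimension does not depend on the graph. There is no remainder term, and the eigenvalues of the perturbation need not be clustered. A semidefinite relaxation is exact for a single filter. For networks, it exceeds the worst case over feature-wise Lipschitz activations by at most a factor depending only on the depth, equal to 2π/3 for two layers. Under the hypotheses of Zhang and Zhao, we obtain a frequency-domain constant that is never larger than theirs and can be arbitrarily smaller.**

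***Index Terms*—Graph convolutional neural networks, MIMO graph filters, stability, conic programming, Grothendieck's inequality.**

## I. Introduction

Measurements taken on a network are naturally modeled as signals on a graph [1]. A graph convolutional filter (GCF) processes such signals with a polynomial in a matrix that represents the graph. A graph convolutional neural network (GCNN) alternates banks of these filters with pointwise nonlinearities.

Since the graph is seldom known exactly, one needs to know how far a graph error can move the output. Gama, Bruna and Ribeiro [2] gave first-order bounds for relative perturbations. For general perturbations of an $N$-node graph these contain a factor of order $\sqrt N$, and they remain in use in recent work [3]. Bounds free of $N$ follow from weighted sums of filter coefficients [4], [5]. For one scalar filter under additive perturbations, the best Lipschitz constant free of $N$ is a Schur multiplier norm [6]. Closest to the present paper, Zhang and Zhao [7] treated each layer as one multiple-input-multiple-output (MIMO) filter, which removes the width factors of [2].

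The main theorem of [7] is a first-order statement, it requires the error matrix to be nearly a multiple of the identity, and it summarizes each layer by two numbers. We remove all three restrictions.

- Theorem 4 gives the exact worst-case output change of any given GCNN over all graphs and perturbations with prescribed spectral ranges. No bound valid on this class can be smaller. For ReLU networks, this remains true at each fixed, sufficiently large $N$.
- Theorem 6 gives a semidefinite program (SDP) that is exact for one MIMO GCF. For networks with worst-case activations, it is tight up to a factor independent of the widths, the filter order and the perturbation size.
- Theorem 7 gives an explicit improvement of the constant of [7] under the same hypotheses, with a converse.

Several of our tools have precedents. Replacing an unknown symmetric matrix by Gram matrices is used in performance estimation [8], [9] and in noncommutative positivity [10]. Completely positive descriptions of ReLU appear in network verification [11]. SDP bounds on the input Lipschitz constant of ordinary networks were given in [12], and analyzed for two layers through Grothendieck's inequality in [13]. Related inequalities are those of Tselishchev [14] and Blei [15]. Our diagonal-scaling argument follows the lossless S-procedure [16]. The additional difficulty here is to turn a solution of the program into one graph, one perturbation, and pointwise activations that serve the nominal and the perturbed network simultaneously.

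The proofs are in Sections VI–IX.

## II. Preliminaries on GCNN

A graph on $N$ nodes is represented by a real symmetric shift operator $S$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the operator norm. The MIMO GCF with frequency response $H(\lambda)=\sum_{k=0}^K\lambda^kH_k^{\mathsf T}$ acts by $H[S]X=\sum_{k}S^kXH_k$. Diagonalizing $S$ gives

$$\|H[S]X\|\le \max_{\lambda\in\operatorname{spec}S}\|H(\lambda)\|_2\,\|X\|.\tag{1}$$

A GCNN with taps $H_{\ell k}\in\mathbb R^{F_{\ell-1}\times F_\ell}$ computes

$$Y_\ell=H_\ell[S]X_{\ell-1},\qquad X_\ell=\sigma(Y_\ell),\qquad \Phi(S,X_0)=X_L.\tag{2}$$

The columns $y_\ell^f$ and $x_\ell^f$ belong to feature $f$ of layer $\ell$, which is *hidden* if $1\le\ell<L$. The activation acts entrywise and is *normalized*, meaning that it is 1-Lipschitz and $\sigma(0)=0$.

By permutation equivariance [2], we may ignore node relabeling and write the perturbed shift as

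$$\hat S=S+ES+SE,\qquad E=E^{\mathsf T}.$$

A *run* consists of the signals (2) and their counterparts $\hat Y_\ell,\hat X_\ell$ on $\hat S$, with the same input and activations. The analysis in [7] uses two assumptions.

**Assumption 1.** $\|E\|_2\le\epsilon$.

**Assumption 2.** The eigenvalues of $E$ satisfy $|e_i/e_N-1|\le\epsilon$, where $e_N$ has the largest modulus.

Suppose also that, on the relevant frequency interval,

$$\|H_\ell(\lambda)\|_2\le B_\ell,\qquad \tfrac12|\lambda+\lambda'|\,\|H_\ell(\lambda)-H_\ell(\lambda')\|_2\le C_\ell|\lambda-\lambda'|.\tag{3}$$

Then [7, Theorem 6] states that

$$\|\Phi(\hat S,X_0)-\Phi(S,X_0)\|\le 2\epsilon\sum_{\ell=1}^L C_\ell\prod_{i\ne\ell}B_i\,\|X_0\|+\mathcal O(\epsilon^2).\tag{4}$$

The condition $\sigma(0)=0$ is implicit in [7], where it is needed to bound the hidden signals.

## III. An Exact Stability Analysis of GCNN

### A. Fundamentals

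Fix the filters and real numbers $a<b$ and $\alpha\le\beta$. A pair $(S,E)$ of symmetric matrices of any common size is *admissible* if

$$aI\preceq S\preceq bI,\qquad \alpha I\preceq E\preceq\beta I.$$

The choice $[\alpha,\beta]=[-\epsilon,\epsilon]$ imposes Assumption 1 alone.

**Definition 1** (Optimal Stability Constants)**.** Let $\Delta_\sigma$ be the least constant such that

$$\|\Phi(\hat S,X_0)-\Phi(S,X_0)\|\le\Delta_\sigma\|X_0\|\tag{5}$$

for all admissible pairs and all inputs. Let $\Delta_*$ be the least constant that works whenever each feature has its own arbitrary normalized activation $\sigma_{\ell f}$.

Clearly $\Delta_\sigma\le\Delta_*$. The proof of (4) applies unchanged to feature-wise activations.

**Definition 2** (Configuration)**.** A configuration is an admissible pair of some size $n$, together with arbitrary matrices $X_\ell,\hat X_\ell\in\mathbb R^{n\times F_\ell}$, $0\le\ell\le L$, such that $\hat X_0=X_0$. Set $Y_\ell=H_\ell[S]X_{\ell-1}$, $\hat Y_\ell=H_\ell[\hat S]\hat X_{\ell-1}$, $d=2(F_1+\dots+F_L)$, and

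$$Z=[\,Y_1,\hat Y_1,\dots,Y_L,\hat Y_L,\ X_1,\hat X_1,\dots,X_L,\hat X_L\,]\in\mathbb R^{n\times 2d}.$$

For a convex cone $\mathcal M$ of symmetric $2d\times2d$ matrices, define

$$\operatorname{val}(\mathcal M)=\sup\{\|\hat X_L-X_L\|:\ \|X_0\|\le1,\ Z^{\mathsf T}Z\in\mathcal M\}.$$

Although $n$ is unbounded, this is a finite-dimensional convex problem. Put $m=(4K+2)(F_0+\dots+F_{L-1})+2F_L$. Partition the columns of $I_m$ into the following blocks, where a block with first index $\ell$ has $F_\ell$ columns:

- $U_{\ell k},V_{\ell k}$ for $0\le\ell<L$ and $0\le k\le K$;
- $P_{\ell k},Q_{\ell k}$ for $0\le\ell<L$ and $0\le k<K$;
- $U_{L0},V_{L0}$.

Let $R\in\mathbb R^{m\times2d}$ be obtained from $Z$ by replacing $X_\ell,\hat X_\ell,Y_\ell,\hat Y_\ell$ with $U_{\ell0}$, $V_{\ell0}$, $\sum_kU_{\ell-1,k}H_{\ell k}$, $\sum_kV_{\ell-1,k}H_{\ell k}$, respectively.

**Lemma 3.** *The number $\operatorname{val}(\mathcal M)^2$ is the supremum of*

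$$\operatorname{tr}\big[(V_{L0}-U_{L0})^{\mathsf T}G\,(V_{L0}-U_{L0})\big]$$

*over symmetric $m\times m$ matrices $G,G_S,G_E$ such that, for $0\le \ell<L$ and $0\le k<K$,*

$$\begin{gathered}
G\succeq0,\qquad aG\preceq G_S\preceq bG,\qquad \alpha G\preceq G_E\preceq\beta G,\\
GU_{\ell,k+1}=G_SU_{\ell k},\qquad GP_{\ell k}=G_SV_{\ell k},\qquad GQ_{\ell k}=G_EV_{\ell k},\\
GV_{\ell,k+1}=(G+G_E)P_{\ell k}+G_SQ_{\ell k},\qquad GV_{00}=GU_{00},\\
\operatorname{tr}(U_{00}^{\mathsf T}GU_{00})\le1,\qquad R^{\mathsf T}GR\in\mathcal M.
\end{gathered}\tag{6}$$

*Every feasible point is realized by a configuration of size at most $m$.*

### B. Stability Analysis

Let $\mathcal M_\sigma$ be the cone of finite nonnegative combinations of the matrices $vv^{\mathsf T}$, where $v=(y,\sigma(y))$ and $y\in\mathbb R^d$.

**Theorem 4** (Exact Stability Constant)**.** *For every GCNN with a normalized activation $\sigma$,*

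$$\Delta_\sigma=\operatorname{val}(\mathcal M_\sigma).$$

*If $\sigma$ is positively homogeneous, as ReLU is, then for every $N\ge\max\{m,d(2d+1)\}$, equality in (5) holds for some admissible pair on $N$ nodes and some nonzero input.*

*Remark 5.* For ReLU, the relation $x=\sigma(y)$ says that $x$ and $x-y$ are nonnegative and orthogonal. Hence $Z^{\mathsf T}Z\in\mathcal M_\sigma$ exactly when each such pair of columns is orthogonal and the joint Gram matrix of all these pairs is completely positive. Completely positive programs are hard in general, which motivates the next result.

Let $\mathcal M_*$ be the cone defined by the following inequalities, imposed on every feature of layers $1,\dots,L$:

$$\|x\|^2\le\|y\|^2,\qquad\|\hat x\|^2\le\|\hat y\|^2,\qquad\|\hat x-x\|^2\le\|\hat y-y\|^2.\tag{7}$$

They are linear in $Z^{\mathsf T}Z$, so $\Gamma=\operatorname{val}(\mathcal M_*)$ is given by an SDP. Let $\kappa<1.783$ be the real Grothendieck constant [17], and set

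$$c_1=1,\qquad c_L=\frac\pi2\,\kappa^{L-2}\quad(L\ge2).$$

**Theorem 6** (Semidefinite Bound)**.** *For every GCNN and every perturbation range,*

$$\Delta_*\le\Gamma\le(4/3)^{L-1}c_L\,\Delta_*.\tag{8}$$

*In particular, for $L=1$, $\Gamma$ is the exact stability constant of the MIMO GCF. Moreover:*

1. *Let $\Gamma_\ell$ be the exact constant of filter $\ell$ alone, and let $B_i$ bound $\|H_i(\lambda)\|_2$ on the spectra of $S$ and $\hat S$ for all admissible pairs. Then $\Gamma\le\sum_\ell\Gamma_\ell\prod_{i\ne\ell}B_i$.*
2. *If $[a,b]=[-1,1]$, then (8) persists when $\Delta_*$ is defined using only normalized adjacency matrices $S$ of graphs with nonnegative weights, loops allowed. The same holds for $[0,2]$ and normalized Laplacians.*

We now return to the hypotheses of [7]. The signal and its first-order error pass jointly through the MIMO filter

$$A_\ell(\lambda)=\begin{bmatrix}H_\ell(\lambda)&0\\2\lambda H_\ell'(\lambda)&H_\ell(\lambda)\end{bmatrix},$$

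where only the first block column is kept if $\ell=1$, and only the last block row if $\ell=L$. Define

$$\gamma=\inf_{T_1,\dots,T_{L-1}}\ \prod_{\ell=1}^L\ \max_{\lambda\in[a,b]}\big\|T_\ell A_\ell(\lambda)T_{\ell-1}^{-1}\big\|_2,$$

where $T_1,\dots,T_{L-1}$ are positive diagonal matrices and $T_0,T_L$ are identities.

**Theorem 7** (Frequency-Domain Bound)**.** *Let $S$ have spectrum in $[a,b]$, and let $E$ satisfy Assumptions 1 and 2 with $\epsilon\le1$. For all normalized feature-wise activations,*

$$\|\Phi(\hat S,X_0)-\Phi(S,X_0)\|\le\big(\gamma\epsilon+\mathcal O(\epsilon^2)\big)\|X_0\|,\tag{9}$$

*where the implied constant depends only on the filters and $[a,b]$. If (3) holds on $[a,b]$, then*

$$\gamma\le2\sum_{\ell=1}^LC_\ell\prod_{i\ne\ell}B_i.\tag{10}$$

*Conversely, for $\alpha=\beta=\epsilon$, where both assumptions hold,*

$$\liminf_{\epsilon\downarrow0}\Delta_*/\epsilon\ge\gamma/c_L.\tag{11}$$

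*Remark 8.* Rescale the hidden features by replacing $H_{\ell k}$ with $\Theta_{\ell-1}^{-1}H_{\ell k}\Theta_\ell$, where the $\Theta_\ell$ are positive diagonal and $\Theta_0,\Theta_L$ are identities. This leaves the output of a ReLU network unchanged. Section VIII shows that $\Delta_*$ is the supremum of $\Delta_\sigma$ over all rescalings and all shared normalized $\sigma$. Thus the lower bounds on $\Delta_*$ also constrain every rescaling-invariant bound that is valid for all shared activations.

*Remark 9.* Theorems 4 and 6 also hold for absolute perturbations $\hat S=S+E$. One replaces the equation for $GV_{\ell,k+1}$ in (6) by $GV_{\ell,k+1}=G(P_{\ell k}+Q_{\ell k})$. The proofs are otherwise identical.

## IV. Worked Examples

### A. MIMO GCF Stability

Assumption 2 cannot simply be deleted from (4). Take $h(\lambda)=3\lambda-\lambda^2$, for which $2C=9/4$ on a neighborhood of $[0,1]$, and

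$$S=\begin{bmatrix}0&0\\0&1\end{bmatrix},\qquad E=\frac\epsilon{\sqrt3}\begin{bmatrix}-1&\sqrt2\\\sqrt2&1\end{bmatrix}.$$

Then $\|E\|_2=\epsilon$ and

$$h(\hat S)-h(S)=\frac{2\epsilon}{\sqrt3}\begin{bmatrix}0&\sqrt2\\\sqrt2&1\end{bmatrix}+\mathcal O(\epsilon^2).$$

The leading term has norm $4\epsilon/\sqrt3>2C\epsilon$. Theorems 4 and 6 cover such perturbations.

### B. GCNN Stability

Let $[a,b]=[-1,1]$, $L=2$, $0<\tau<1$, and

$$H_1(\lambda)=H_2(\lambda)=\operatorname{diag}(\tau\lambda,\ 1+\tau^2\lambda).$$

The best constants in (3) are $B_\ell=1+\tau^2$ and $C_\ell=\tau$. The coefficient of $\epsilon$ in (4) is therefore $4\tau(1+\tau^2)$.

The two features do not interact. Applying Steps 1 and 2 of Section IX to each gives $\gamma\le4\tau^2(1+\tau^2)$. This first-order coefficient is attained with ReLU, $S=1$, $E=\epsilon$ and $X_0=(0,1)$. Hence (9) is sharp here, while (4) is too large by the factor $1/\tau$.

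Rescaling does not repair (4). With $\Theta_1=\operatorname{diag}(t_1,t_2)$, its coefficient is still at least $2\tau(t_1/t_2+t_2/t_1)\ge4\tau$.

## V. Conclusion

We have identified the optimal stability constant of a given GCNN, given an SDP bound with a two-sided guarantee, and improved the constant of [7] under its own hypotheses.

Optimality refers to the whole admissible class, which allows signed weights as in [7]. Knowledge of a particular graph may permit smaller bounds. The factor in (8) grows exponentially with depth, and it compares $\Gamma$ with the worst activations rather than with ReLU. Efficient approximation of $\Delta_\sigma$ for a fixed activation is left open.

## VI. Proof of Lemma 3

Given a configuration with $\|X_0\|\le1$ and $Z^{\mathsf T}Z\in\mathcal M$, define $W\in\mathbb R^{n\times m}$ by

$$WU_{\ell k}=S^kX_\ell,\quad WV_{\ell k}=\hat S^k\hat X_\ell,\quad WP_{\ell k}=S\hat S^k\hat X_\ell,\quad WQ_{\ell k}=E\hat S^k\hat X_\ell.\tag{12}$$

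Then $WR=Z$. The matrices $G=W^{\mathsf T}W$, $G_S=W^{\mathsf T}SW$ and $G_E=W^{\mathsf T}EW$ satisfy (6), with objective value $\|\hat X_L-X_L\|^2$.

Conversely, take a feasible point. If $G=0$, use zero signals. Otherwise write $G=W^{\mathsf T}W$ with $W$ of full row rank $n\le m$. Since $0\preceq G_S-aG\preceq(b-a)G$, the matrix $G_S$ vanishes on $\ker W$. Hence $G_S=W^{\mathsf T}SW$ for $S=(W^+)^{\mathsf T}G_SW^+$, and $WW^+=I$ gives $aI\preceq S\preceq bI$. Define $E$ from $G_E$ in the same way.

As $W^{\mathsf T}$ is injective, it can be cancelled from every equation in (6). Set $X_\ell=WU_{\ell0}$ and $\hat X_\ell=WV_{\ell0}$. Then $\hat X_0=X_0$, and induction on $k$ gives (12). This configuration realizes the feasible point. ∎

## VII. Proof of Theorem 4

For a matrix $J$ with $J^{\mathsf T}J=I$, define the *transport* of an admissible pair by

$$S^J=JSJ^{\mathsf T}+\tfrac{a+b}2(I-JJ^{\mathsf T}),\qquad E^J=JEJ^{\mathsf T}+\tfrac{\alpha+\beta}2(I-JJ^{\mathsf T}).$$

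This pair is admissible and satisfies $S^JJ=JS$ and $E^JJ=JE$. The same relation follows for the perturbed shifts. Multiplying all signals by $J$ thus gives a configuration with the same Gram matrix.

A special case is *node splitting* with positive integers $n_\omega$. Node $\omega$ is replaced by $n_\omega^2$ copies, and column $\omega$ of $J$ equals $1/n_\omega$ on these copies and zero elsewhere.

*Upper bound.* In a run, every row of $Z$ has the form $(y,\sigma(y))$, so $Z^{\mathsf T}Z\in\mathcal M_\sigma$. If $X_0=0$, all signals vanish. Otherwise, divide all signals by $\|X_0\|$, which preserves membership in the cone. This shows $\Delta_\sigma\le\operatorname{val}(\mathcal M_\sigma)$.

*Lower bound.* Realize a feasible point of (6) by a configuration of size $n\le m$, and let $N\ge\max\{m,d(2d+1)\}$. Symmetric $2d\times2d$ matrices form a space of dimension $d(2d+1)$. By Carathéodory's theorem for cones,

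$$Z^{\mathsf T}Z=\sum_{\omega=1}^Nt_\omega^2\,v_\omega v_\omega^{\mathsf T},\qquad t_\omega>0,\quad v_\omega=(y_\omega,\sigma(y_\omega)),$$

where unused terms have $v_\omega=0$. The matrix $Z'$ with rows $t_\omega v_\omega^{\mathsf T}$ has the same Gram matrix as $Z$. Since $n\le N$, there is an isometry $J:\mathbb R^n\to\mathbb R^N$ with $JZ=Z'$.

After transport along $J$, the configuration is a run in which node $\omega$ uses the activation $u\mapsto t_\omega\sigma(u/t_\omega)$. If $\sigma$ is positively homogeneous, this activation is $\sigma$ itself.

For general $\sigma$, consider the run with the same pair and input but with rational parameters $t_\omega=n_\omega/M$. Split the nodes with the integers $n_\omega$ and multiply all signals by $M$. Each copy of $\omega$ now carries the old values divided by $t_\omega$, so we obtain a run with activation $\sigma$. Therefore $\|\hat X_L-X_L\|\le\Delta_\sigma\|X_0\|$ for rational parameters, and by continuity for all positive parameters. Hence $\operatorname{val}(\mathcal M_\sigma)\le\Delta_\sigma$.

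*Attainment.* For homogeneous $\sigma$, the cone $\mathcal M_\sigma$ is generated by a compact set of matrices of trace one, so it is closed. On this cone, $\|X_\ell\|\le\|Y_\ell\|$ and $\|\hat X_\ell\|\le\|\hat Y_\ell\|$. By (1) and induction, all blocks in (12) are uniformly bounded. The feasible set of (6) is therefore compact, and the construction above can be applied to a maximizer. ∎

## VIII. Proof of Theorem 6

### A. Upper Bounds

Every run with feature-wise normalized activations satisfies (7), so $\Delta_*\le\Gamma$. In any configuration satisfying (7),

$$\|X_\ell\|\le B_\ell\|X_{\ell-1}\|,\qquad \|\hat X_\ell-X_\ell\|\le B_\ell\|\hat X_{\ell-1}-X_{\ell-1}\|+\Gamma_\ell\|X_{\ell-1}\|.$$

Iterating, as in [7], proves statement 1.

### B. Auxiliary Lemmas

**Lemma 10.** *The bound $\|\hat X_L-X_L\|\le\Delta_*\|X_0\|$ remains true for runs whose normalized activations depend on the node as well as on the feature.*

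*Proof:* Let $\sigma_0,\dots,\sigma_p$ vanish at zero and be $(1-\delta)$-Lipschitz, where $0<\delta<1$. Let $\mathcal A\subset\mathbb R$ be a finite set containing zero. We claim that, for every large integer $M$, some normalized $\sigma$ satisfies

$$\sigma(M^{-j}y)=M^{-j}\sigma_j(y)\qquad(y\in\mathcal A,\ 0\le j\le p).\tag{13}$$

The Lipschitz condition is clear for two points with the same $j$. For large $M$, two nonzero points with different $j$ can be named $u,v$ so that $|v|\le\delta|u|/2$. Their prescribed values differ by at most $(1-\delta)(|u|+|v|)\le|u|-|v|$. Linear interpolation, extended by constants, proves the claim.

Now take a run with activations $\sigma_{\ell f\omega}$, $1\le\omega\le N$. By continuity, we may first multiply them all by $1-\delta$. Let $\mathcal A$ consist of zero and all pre-activation entries of the resulting run. For each feature, (13) with $j=\omega$ gives a single activation $\sigma_{\ell f}$. Node splitting with $n_\omega=M^\omega$ yields a run with these activations and the same norms. ∎

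This also proves Remark 8. A rescaled network with shared $\sigma$ is the original network with feature-wise activations $\sigma(t\,\cdot)/t$, so its constant is at most $\Delta_*$. Conversely, take any feature-wise run. Replace the output activations by the identity, which cannot decrease the deviation, and multiply all activations by $1-\delta$. Give the outputs the index $j=0$ and the hidden features distinct indices $j\ge1$. Rescale feature $j$ by $M^{-j}$, apply (13), and let $\delta\to0$.

The next lemma spreads every signal evenly over the nodes of a new graph. Let $\Omega$ be the group of $n\times n$ signed permutation matrices. For $u,z\in\mathbb R^n$, define the signal $\chi_{u,z}(O)=\langle Ou,z\rangle$ on $\Omega$.

**Lemma 11.** *Let $(S,E)$ be admissible of size $n$, with $S$ diagonal. There is an admissible pair $(S',E')$ on the node set $\Omega$ such that*

$$S'\chi_{u,z}=\chi_{Su,z},\qquad E'\chi_{u,z}=\chi_{Eu,z},\qquad \hat S'\chi_{u,z}=\chi_{\hat Su,z}.\tag{14}$$

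*If $[a,b]=[-1,1]$, then $S'$ can be chosen stochastic. If $[a,b]=[0,2]$, then $I-S'$ can be chosen stochastic.*

*Proof:* The average of $O_{jk}O_{j'k'}$ over $\Omega$ is $1/n$ if $(j,k)=(j',k')$ and zero otherwise. Hence

$$J(u_1,\dots,u_n)(O)=\sqrt{n/|\Omega|}\,\sum_j(Ou_j)_j$$

defines an isometry. Transporting the direct sum of $n$ copies of $(S,E)$ along $J$ gives the first two identities, and these imply the third.

If $[a,b]=[-1,1]$, let $\Sigma$ be a random diagonal sign matrix with mean $S$, and use instead $S'_{OO'}=\Pr(O'=O\Sigma)$. This matrix is stochastic, and it is symmetric because $\Sigma^2=I$. So its spectrum lies in $[-1,1]$, and $(S'\chi_{u,z})(O)=\mathbb E\langle O\Sigma u,z\rangle=\chi_{Su,z}(O)$. For $[0,2]$, apply this construction to $I-S$. ∎

To treat the three constraints in (7) together, write

$$D(u,\hat u)=(u,\,-\hat u,\,\hat u-u).$$

Its components $D_1,D_2,D_3$ sum to zero. Call $r\in[0,\infty)^3$ *triangular* if each entry is at most the sum of the other two, and put

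$$\mathcal P(r)=\Big\{t\in\mathbb R^3:\sum_it_i=0,\ |t_i|\le r_i\Big\},\qquad \rho(r)=1+\min\Big\{\frac13,\frac{\min_ir_i}{\max_ir_i}\Big\},$$

with $\rho(0)=1$. For $i\ne j$, let $v_{ij}(r)$ have entry $r_i$ in position $i$, entry $-r_j$ in position $j$, and entry $r_j-r_i$ in the remaining position. The maps $v_{ij}$ are linear.

**Lemma 12.** *Let $r$ be triangular.*

1. *$\mathcal P(r)$ is the convex hull of the six points $v_{ij}(r)$.*
2. *There is a probability vector $w$ such that $p-(p_1+p_2+p_3)w\in\mathcal P(\rho(r)r)$ whenever $|p_i|\le r_i$ for all $i$.*

*Proof:* The six points lie in $\mathcal P(r)$ because $r$ is triangular. Given $c\in\mathbb R^3$, order the indices so that $c_i\ge c_k\ge c_j$. For $t\in\mathcal P(r)$,

$$\langle c,t\rangle=(c_i-c_k)t_i+(c_j-c_k)t_j\le\langle c,v_{ij}(r)\rangle.$$

This proves the first claim.

For the second, put $d_i=r_1+r_2+r_3-2r_i\ge0$. The vector in question sums to zero, and its $i$th entry has modulus at most $r_i+w_id_i$. If some $d_i=0$, put all the weight on that index.

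Otherwise take $w_i=\tau r_i/d_i$ with $1/\tau=\sum_ir_i/d_i$, so that the bound becomes $(1+\tau)r_i$. Each $r_i$ is the mean of the other two $d_j$, so $1/\tau=\frac12\sum_{i\ne j}d_j/d_i\ge3$. At an index where $r_i$ is largest we have $d_i\le\min_jr_j$, so also $1/\tau\ge\max_jr_j/\min_jr_j$. ∎

**Lemma 13.** *For a finite set $\mathcal Z\subset\mathbb R^n$, there are random functions $\phi,\psi:\mathcal Z\to\mathbb R$ such that $\phi$ has finitely many possible values and*

$$|\phi(z)|\le\|z\|,\qquad \mathbb E[\phi(z)\psi(z')]=\mu\langle z,z'\rangle.$$

*We may require either (a) $\mu=1/\kappa$ and $|\psi(z)|\le\|z\|$, or (b) $\mu=\sqrt{2/\pi}$ and $\mathbb E\psi(z)^2=\|z\|^2$.*

*Proof:* Both constructions are standard. Grothendieck's inequality [17] states that, for every real matrix $(a_{ij})$ and all unit vectors $u_i,v_j$,

$$\sum a_{ij}\langle u_i,v_j\rangle\le\kappa\max_{s_i,t_j=\pm1}\sum a_{ij}s_it_j.$$

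By separation, $(\langle u_i,u_j\rangle/\kappa)_{ij}$ is a convex combination of sign matrices $(s_it_j)_{ij}$. Apply this to the normalized nonzero vectors of $\mathcal Z$ and restore their lengths to get (a).

For (b), take a standard Gaussian vector $g$, and set $\phi(z)=\|z\|\operatorname{sign}\langle g,z\rangle$ and $\psi(z)=\langle g,z\rangle$. ∎

### C. From Configurations to Runs

**Proposition 14.** *Let a configuration satisfy (7) and $\|X_0\|\le1$. Put $r_\ell^f=(\|D_i(y_\ell^f,\hat y_\ell^f)\|)_{i=1}^3$, and let $\rho\ge1$ satisfy $\rho\ge\rho(r_\ell^f)$ for every hidden feature. Then*

$$\|\hat X_L-X_L\|\le\rho^{L-1}c_L\Delta_*.$$

*Proof:* Rotate the configuration so that $S$ is diagonal, and take $(S',E')$ from Lemma 11. We construct a random run on this pair with node-dependent activations, using the identity in the last layer. Denote its pre-activation signals by $\eta_\ell^f,\hat\eta_\ell^f$ and its post-activation signals by $\xi_\ell^f,\hat\xi_\ell^f$.

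*Input.* Let $\xi_0^f=\chi_{x_0^f,g}$, where $g$ is a standard Gaussian vector. For each $O$, the variable $\chi_{u,g}(O)$ is a centered Gaussian of variance $\|u\|^2$. So the expected squared norm of the input is at most $|\Omega|$. By (14), $\eta_1^f=\chi_{y_1^f,g}$ and $\hat\eta_1^f=\chi_{\hat y_1^f,g}$.

If $L=1$, the expected squared output deviation is $|\Omega|\,\|\hat Y_1-Y_1\|^2$, and the claim follows. Assume from now on that $L\ge2$.

*Invariant.* For $1\le\ell<L$ and all $f,O,i$, we maintain

$$\mathbb E\big|D_i(\eta_\ell^f(O),\hat\eta_\ell^f(O))\big|\ge\theta_\ell\,r_{\ell,i}^f,\qquad\theta_\ell=\sqrt{2/\pi}\,(\rho\kappa)^{1-\ell}.\tag{15}$$

For $\ell=1$, this is the first absolute moment of a Gaussian.

*Activations of layer $\ell$.* Assume (15). Let $\mathcal Z$ consist of all vectors $OD_i(x_\ell^f,\hat x_\ell^f)$ and $OD_i(y_{\ell+1}^f,\hat y_{\ell+1}^f)$. Draw $(\phi,\psi)$ from Lemma 13, independently of all earlier randomness. Use type (a) if $\ell<L-1$ and type (b) if $\ell=L-1$. Put $\theta_{\ell+1}=\theta_\ell\mu/\rho$.

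Fix $f$ and $O$. The vectors $z_i=OD_i(x_\ell^f,\hat x_\ell^f)$ sum to zero, and $\|z_i\|\le r_{\ell,i}^f$ by (7). With the weights $w$ of Lemma 12 for $r_\ell^f$, set

$$t_i=\frac{\theta_\ell}\rho\Big(\phi(z_i)-w_i\sum_j\phi(z_j)\Big).$$

Then $t\in\mathcal P(\theta_\ell r_\ell^f)$. Since $\sum_jz_j=0$,

$$\mathbb E[t_i\psi(z')]=\theta_{\ell+1}\langle z_i,z'\rangle\qquad(z'\in\mathcal Z).\tag{16}$$

Let $s_i=|D_i(\eta_\ell^f(O),\hat\eta_\ell^f(O))|$. Both $s$ and $\mathbb Es$ are triangular, and (15) gives $t\in\mathcal P(\mathbb Es)$. By Lemma 12, $t=\sum q_{ij}v_{ij}(\mathbb Es)$ with convex weights $q_{ij}$ that depend only on $\phi$. Define the two outputs at this entry by

$$D(\xi_\ell^f(O),\hat\xi_\ell^f(O))=\sum q_{ij}v_{ij}(s)\in\mathcal P(s).\tag{17}$$

Membership in $\mathcal P(s)$ says that the assignment

$$0\mapsto0,\qquad\eta_\ell^f(O)\mapsto\xi_\ell^f(O),\qquad\hat\eta_\ell^f(O)\mapsto\hat\xi_\ell^f(O)$$

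is well defined and 1-Lipschitz. It therefore extends to one normalized activation that serves both graphs.

*Next layer.* By independence and the linearity of $v_{ij}$, the conditional expectation of (17) given $(\phi,\psi)$ is $t$. Thus (16) gives, as signals on $\Omega$,

$$\mathbb E[\psi(z')\xi_\ell^f]=\theta_{\ell+1}\chi_{x_\ell^f,z'},\qquad\mathbb E[\psi(z')\hat\xi_\ell^f]=\theta_{\ell+1}\chi_{\hat x_\ell^f,z'}.$$

Applying the filter of layer $\ell+1$ and using (14), we obtain

$$\mathbb E\big[\psi(z')\,D_i(\eta_{\ell+1}^f(O),\hat\eta_{\ell+1}^f(O))\big]=\theta_{\ell+1}\big\langle OD_i(y_{\ell+1}^f,\hat y_{\ell+1}^f),z'\big\rangle.$$

Choose $z'=OD_i(y_{\ell+1}^f,\hat y_{\ell+1}^f)$. If $\ell<L-1$, the bound $|\psi(z')|\le\|z'\|$ gives (15) for $\ell+1$. If $\ell=L-1$, the Cauchy–Schwarz inequality with $i=3$ gives

$$\mathbb E|\hat\eta_L^f(O)-\eta_L^f(O)|^2\ge\theta_L^2\|\hat y_L^f-y_L^f\|^2,\qquad\theta_L=\frac1{\rho^{L-1}c_L}.$$

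Sum over $f$ and $O$, and apply Lemma 10 to each realization. This yields

$$\theta_L^2\,|\Omega|\,\|\hat Y_L-Y_L\|^2\le\Delta_*^2\,|\Omega|.$$

Finally, $\|\hat X_L-X_L\|\le\|\hat Y_L-Y_L\|$ by (7). ∎

Taking $\rho=4/3$ proves (8).

For statement 2, the only shifts used are node splittings of $S'$. If $[a,b]=[-1,1]$ and $S'$ is stochastic, such a shift is $S''=JS'J^{\mathsf T}$. It has nonnegative entries and fixes the positive vector $u=J\mathbf1$. The graph with weights $u_iS''_{ij}u_j$ has degrees $u_i^2$, so its normalized adjacency matrix is $S''$. For $[0,2]$, apply the same argument to $I-S''=J(I-S')J^{\mathsf T}$. ∎

## IX. Proof of Theorem 7

A *chain* consists of a symmetric $S$ with spectrum in $[a,b]$, matrices $\Xi_0,\dots,\Xi_{L-1}$, and outputs $\Upsilon_\ell=A_\ell[S]\Xi_{\ell-1}$. For $1\le\ell<L$, we require each column of $\Xi_\ell$ to have norm at most that of the corresponding column of $\Upsilon_\ell$. Let $\gamma'$ be the least constant such that $\|\Upsilon_L\|\le\gamma'\|\Xi_0\|$ for all chains.

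*Step 1: $\gamma'=\gamma$.* In a chain, $\|\Xi_\ell T_\ell\|\le\|\Upsilon_\ell T_\ell\|$ for diagonal $T_\ell$. Applying (1) to each $T_\ell A_\ell T_{\ell-1}^{-1}$ gives $\gamma'\le\gamma$.

Conversely, fix $\bar\gamma>\gamma'$. To each $\lambda\in[a,b]$ and unit vector $u=(u_0,\dots,u_{L-1})$, associate the point with first coordinate

$$\|A_L(\lambda)u_{L-1}\|^2-\bar\gamma^2\|u_0\|^2$$

and further coordinates $[A_\ell(\lambda)u_{\ell-1}]_j^2-[u_\ell]_j^2$, for $1\le\ell<L$ and all $j$.

The convex hull of these points is compact, and it misses the nonnegative orthant. Indeed, suppose that a combination with weights $p_\omega$ lies in the orthant. Take $S=\operatorname{diag}(\lambda_\omega)$, and let $\Xi_\ell$ have rows $\sqrt{p_\omega}\,(u_\ell^{(\omega)})^{\mathsf T}$. This is a nonzero chain with $\|\Upsilon_L\|\ge\bar\gamma\|\Xi_0\|$. That forces $\Xi_0=0$, and then the whole chain vanishes, a contradiction.

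By separation, some linear functional with nonnegative coefficients is negative on the hull. By compactness, we may make all its coefficients positive. Normalize the first to one, and take the others as the diagonal entries of $T_\ell^2$. Testing with vectors $u$ that have a single nonzero block gives, for all $\lambda\in[a,b]$,

$$\|T_1A_1(\lambda)\|_2\le\bar\gamma,\qquad\|T_\ell A_\ell(\lambda)T_{\ell-1}^{-1}\|_2\le1\quad(\ell\ge2).$$

Hence $\gamma\le\bar\gamma$, and so $\gamma=\gamma'$.

*Step 2: proof of (10).* In a chain, write $\Xi_0=X_0$, $\dot X_0=0$, and $\Xi_\ell=[X_\ell,\dot X_\ell]$ for $\ell\ge1$. Then $\Upsilon_\ell=[Y_\ell,\dot Y_\ell]$ for $\ell<L$ and $\Upsilon_L=\dot Y_L$, where

$$Y_\ell=H_\ell[S]X_{\ell-1},\qquad\dot Y_\ell=H_\ell[S]\dot X_{\ell-1}+(2\lambda H_\ell')[S]X_{\ell-1}.$$

Letting $\lambda'\to\lambda$ in (3) gives $\|\lambda H_\ell'(\lambda)\|_2\le C_\ell$. Thus

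$$\|Y_\ell\|\le B_\ell\|X_{\ell-1}\|,\qquad\|\dot Y_\ell\|\le B_\ell\|\dot X_{\ell-1}\|+2C_\ell\|X_{\ell-1}\|.$$

Iterating and using Step 1 proves (10).

*Step 3: proof of (9).* Take a run and divide all its signals by $\|X_0\|$. The assumptions give $\|E-e_NI\|_2\le\epsilon^2$, so in operator norm

$$\hat S^k=S^k+2ke_NS^k+\mathcal O(\epsilon^2).$$

By induction, all signals are $\mathcal O(1)$ and all differences $\hat X_\ell-X_\ell$ are $\mathcal O(\epsilon)$, uniformly in $N$. Put $\tilde\Xi_0=e_NX_0$ and $\tilde\Upsilon_L=\hat Y_L-Y_L$, and for $1\le\ell<L$ put

$$\tilde\Xi_\ell=[e_NX_\ell,\ \hat X_\ell-X_\ell],\qquad\tilde\Upsilon_\ell=[e_NY_\ell,\ \hat Y_\ell-Y_\ell].$$

Then $\tilde\Upsilon_\ell=A_\ell[S]\tilde\Xi_{\ell-1}+\mathcal O(\epsilon^2)$ for every $\ell$.

By (7), each column of $\tilde\Xi_\ell$ is the image of the corresponding column of $\tilde\Upsilon_\ell$ under some linear contraction of $\mathbb R^N$. Starting from $\Xi_0=e_NX_0$, alternate the exact filters $A_\ell[S]$ with these contractions. The result is a chain with $\Upsilon_L=\tilde\Upsilon_L+\mathcal O(\epsilon^2)$. Consequently

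$$\|\hat X_L-X_L\|\le\|\tilde\Upsilon_L\|\le\gamma|e_N|+\mathcal O(\epsilon^2),$$

which gives (9).

*Step 4: proof of (11).* Take a chain with $\|\Xi_0\|=1$ and multiply each $\Xi_\ell$ by $q^\ell$, where $0<q<1$. In the notation of Step 2, every hidden feature now satisfies $\|x\|\le q\|y\|$ and $\|\dot x\|\le q\|\dot y\|$. By Step 1, the chain and $q$ can be chosen so that $\|\dot Y_L\|$ is arbitrarily close to $\gamma$.

Form the configuration with $E=\epsilon I$, with $\hat X_\ell=X_\ell+\epsilon\dot X_\ell$ for $\ell<L$, and with $X_L=Y_L$ and $\hat X_L=\hat Y_L$. Then $\hat Y_\ell=Y_\ell+\epsilon\dot Y_\ell+\mathcal O(\epsilon^2)$. For small $\epsilon$, each hidden feature satisfies (7):

- The first inequality holds by construction.
- The third holds if $\dot y\ne0$ because $q<1$, and if $\dot y=0$ because then $\dot x=0$.
- The second holds if $y\ne0$ because $q<1$. If $y=0$, then $x=0$ and it coincides with the third.

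Finally, each hidden feature has either $y=0$ or $\|\hat y-y\|/\|y\|\to0$. Hence $\rho(r_\ell^f)\to1$ as $\epsilon\downarrow0$. Proposition 14 gives

$$\|\dot Y_L\|\le c_L\liminf_{\epsilon\downarrow0}\Delta_*/\epsilon,$$

which proves (11). ∎
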